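\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{indentfirst}

\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\gph}{gph}

\begin{document}
\title{An elementary proof of the weak sufficient condition for metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai, Ye and Zhang proved that a system $P(x)\in\Lambda$, with $P$ continuous and $\Lambda$ locally closed, is metrically subregular under their weak sufficient condition for metric subregularity (WSCMS). We give a short proof of this theorem under the same assumptions. The proof minimizes one continuous function over a ball, applies Fermat's rule to two smooth functions, and passes to a subsequence. It needs no earlier criterion for subregularity, no variational principle, no subdifferential calculus and no case distinction. The sufficiency of directional quasi-normality and directional pseudo-normality follows in a few lines.
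\end{abstract}

\section{Introduction}

This paper is concerned with error bounds for the constraint system
\begin{equation}\label{GS}
P(x)\in\Lambda,
\end{equation}
where $P:\mathscr X\to\mathscr Y$ is a map between finite-dimensional Hilbert spaces and $\Lambda\subseteq\mathscr Y$. We denote the solution set by $S:=P^{-1}(\Lambda)$ and fix $\bar x\in S$. Unless stated otherwise, $P$ is continuous near $\bar x$ and $\Lambda$ is closed near $P(\bar x)$. The set-valued map $G(x):=P(x)-\Lambda$ is called metrically subregular at $(\bar x,0)$ if, for some $\kappa\ge0$,
$$
d(x,S)\le\kappa\, d(P(x),\Lambda)\quad\mbox{for all $x$ near $\bar x$}.
$$

The classical way to obtain this estimate is to exclude all nonzero abnormal multipliers. This requirement has been relaxed in two ways. The first-order sufficient condition for metric subregularity (FOSCMS) excludes only the multipliers that arise along a nonzero linearized direction; see Gfrerer \cite{Gfr13}, Gfrerer and Klatte \cite{GK}, and Benko, Gfrerer and Outrata \cite{BGO}. Quasi-normality and pseudo-normality exclude only those whose signs match nearby constraint violations; see Bertsekas and Ozdaglar \cite{BO} and Guo, Ye and Zhang \cite{GYZ}. Bai, Ye and Zhang \cite[Theorem 3.1]{BYZ} showed that a common weakening of these conditions, the weak sufficient condition for metric subregularity (WSCMS), is still sufficient, even when $P$ is merely continuous.

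The proof in \cite{BYZ} rests on Gfrerer's sequential criterion for the subregularity of a general set-valued map \cite[Corollary 1]{Gfr14}, which supplies the variational part of the argument. It also uses a decoupling lemma for normals to $\gph G$, a sum rule for graphical derivatives and a characterization of strong metric subregularity, and it treats bounded and unbounded difference quotients separately. The recent extension to Asplund spaces by Mao and Ye \cite[Theorem 4.8]{MY}, for Hadamard directionally differentiable $P$, again starts from Gfrerer's criterion and the decoupling lemma.

The closest and simplest earlier proof that we know is that of Benko, \v{C}ervinka and Hoheisel \cite[Lemma 3.1 and Theorem 3.2]{BCH}, who treat directional quasi-normality for continuously differentiable $P$. They apply Ekeland's variational principle to $d(P(\cdot),\Lambda)$. They then recover a multiplier through the sum rule for limiting subdifferentials, a chain rule, and the formula for the limiting subdifferential of a distance function. Their chain rule and their passage to a limiting direction both use the differentiability of $P$.

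Our purpose is to prove the full theorem of \cite{BYZ} without any of these tools. We minimize the residual plus a quadratic term. We then freeze a nearest point of $\Lambda$ and regard $(x,P(x))$ as a variable point of $\gph P$. The objective becomes smooth, and Fermat's rule gives exactly the normal vectors that appear in WSCMS.

The individual devices have precedents. Using a quadratic perturbation in place of Ekeland's is the idea of the smooth variational principle of Borwein and Preiss \cite{BP}. An auxiliary problem of the same kind as ours is used for smooth parametric systems by Gfrerer and Mordukhovich \cite[proof of Theorem 3.5]{GM}. The normalized residual serves as a multiplier in penalty proofs such as \cite{BO}, and also in \cite{BCH}. Our scaling is, up to the choice of norm, the one that \cite{BYZ} uses in the unbounded case. What we contribute is a way of combining these devices that makes all the other machinery unnecessary.

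Section 2 collects the definitions and the two elementary facts that we need. Section 3 contains the proof of the theorem. In Section 4 we deduce the result on directional quasi-/pseudo-normality.

\section{Preliminaries and preliminary results}

We write $\mathbb B_r(z)$ for the closed ball with center $z$ and radius $r$, and we give $\mathscr X\times\mathscr Y$ the product inner product.

\begin{defn}[tangent and normal cones; see \cite{RW,Gfr13}]\label{cones}
Let $\Omega$ be a subset of a finite-dimensional Hilbert space and $z\in\Omega$. The tangent cone, the regular normal cone, and the limiting normal cone in direction $w$ are
\begin{align*}
T_\Omega(z)&:=\{w\mid \exists\, t_k\downarrow0,\ w_k\to w \mbox{ with } z+t_kw_k\in\Omega\},\\
\widehat N_\Omega(z)&:=\{\zeta\mid \langle\zeta,z'-z\rangle\le o(\|z'-z\|)\mbox{ as } z'\to z \mbox{ in }\Omega\},\\
N_\Omega(z;w)&:=\{\zeta\mid \exists\, t_k\downarrow0,\ w_k\to w,\ \zeta_k\to\zeta \mbox{ with } \zeta_k\in\widehat N_\Omega(z+t_kw_k)\}.
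\end{align*}
At points outside $\Omega$ the regular normal cone is empty.
\end{defn}

\begin{defn}[derivatives and the linearized cone; see \cite{BGO,BYZ}]\label{derivs}
The graphical derivative of $P$ at $\bar x$, its coderivative in direction $(u,\xi)\in\mathscr X\times\mathscr Y$, and the extended linearized cone of \eqref{GS} are
\begin{align*}
DP(\bar x)(u)&:=\{\xi\mid (u,\xi)\in T_{\gph P}(\bar x,P(\bar x))\},\\
D^*P(\bar x;(u,\xi))(\zeta)&:=\{\eta\mid(\eta,-\zeta)\in N_{\gph P}((\bar x,P(\bar x));(u,\xi))\},\\
\widetilde{\mathcal L}(\bar x)&:=\{(u,\xi)\mid \xi\in DP(\bar x)(u)\cap T_\Lambda(P(\bar x))\}.
\end{align*}
\end{defn}

The first fact is that every $y$ close to $P(\bar x)$ has a nearest point in $\Lambda$. Indeed, choose $\delta>0$ such that $\Lambda\cap\mathbb B_{2\delta}(P(\bar x))$ is compact. If $y\in\mathbb B_\delta(P(\bar x))$, then the points of $\Lambda$ outside this compact set are farther from $y$ than $P(\bar x)$ is.

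The second fact is Fermat's rule, which holds for an arbitrary set $\Omega$.

\begin{lemma}[Fermat's rule; see {\cite[Theorem 6.12]{RW}}]\label{Fermat}
If $z$ is a local minimizer of $\varphi$ over $\Omega$ and $\varphi$ is differentiable at $z$, then $-\nabla\varphi(z)\in\widehat N_\Omega(z)$.
\end{lemma}

\begin{proof}
For $z'\in\Omega$ near $z$ we have $0\le\varphi(z')-\varphi(z)=\langle\nabla\varphi(z),z'-z\rangle+o(\|z'-z\|)$.
\end{proof}

\section{Weak sufficient condition for metric subregularity}

We now state and prove the theorem of Bai, Ye and Zhang.

\begin{thm}[{\cite[Theorem 3.1]{BYZ}}]\label{main}
Let $P(\bar x)\in\Lambda$, with $P$ continuous near $\bar x$ and $\Lambda$ closed near $P(\bar x)$. Assume WSCMS at $\bar x$: for no nonzero $(u,\xi)\in\widetilde{\mathcal L}(\bar x)$ can one find a unit vector $\zeta$ and sequences $t_k\downarrow0$, $(u_k,v_k,\zeta_k)\to(u,0,\zeta)$ such that
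\begin{align}
&0\in D^*P(\bar x;(u,\xi))(\zeta),\qquad \zeta\in N_\Lambda(P(\bar x);\xi),\label{W1}\\
&\zeta_k\in\widehat N_\Lambda(s_k),\qquad s_k=P(\bar x+t_ku_k)-t_kv_k,\qquad P(\bar x+t_ku_k)\notin\Lambda,\label{W2}\\
&\langle\zeta_k,v_k/\|v_k\|\rangle\to1.\label{W3}
\end{align}
Then $G$ is metrically subregular at $(\bar x,0)$.
\end{thm}

\begin{proof}
Suppose not. Then there are points $a_k\to\bar x$ with
$$
r_k:=\tfrac12\, d(a_k,S)>k\, d(P(a_k),\Lambda),
$$
and $r_k\to0$ because $\bar x\in S$. In what follows $k$ is large.

\emph{Step 1: minimization.} Put $q_k(x):=\|x-a_k\|^2/(kr_k)$. Let $x_k$ minimize the continuous function $d(P(x),\Lambda)+q_k(x)$ over $\mathbb B_{r_k}(a_k)$. Then $x_k\to\bar x$, so $P(x_k)$ has a nearest point $s_k$ in $\Lambda$. Comparing $x_k$ with $a_k$ gives
\begin{equation}\label{key}
\|P(x_k)-s_k\|+\frac{\|x_k-a_k\|^2}{kr_k}\le d(P(a_k),\Lambda)<\frac{r_k}{k}.
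\end{equation}
Hence $\|x_k-a_k\|<r_k$. Thus $x_k$ is interior to the ball, and $\|x_k-\bar x\|\ge d(x_k,S)>r_k$. In particular $P(x_k)\notin\Lambda$, and we may define
$$
\zeta_k:=\frac{P(x_k)-s_k}{\|P(x_k)-s_k\|}.
$$

\emph{Step 2: Fermat's rule.} The point $s_k$ minimizes $s\mapsto\|P(x_k)-s\|$ over $\Lambda$. The point $(x_k,P(x_k))$ locally minimizes $(x,y)\mapsto\|y-s_k\|+q_k(x)$ over $\gph P$, because $\|y-s_k\|\ge d(y,\Lambda)$ with equality at $y=P(x_k)$. Both functions are differentiable at these points, since $P(x_k)\ne s_k$. By Lemma \ref{Fermat},
\begin{equation}\label{normals}
\zeta_k\in\widehat N_\Lambda(s_k),\qquad (-\nabla q_k(x_k),-\zeta_k)\in\widehat N_{\gph P}(x_k,P(x_k)),
\end{equation}
where $\|\nabla q_k(x_k)\|=2\|x_k-a_k\|/(kr_k)<2/k$.

\emph{Step 3: passage to the limit.} Put
$$
t_k:=\|(x_k-\bar x,\,P(x_k)-P(\bar x))\|,\qquad
(u_k,\xi_k,v_k):=\frac{(x_k-\bar x,\ P(x_k)-P(\bar x),\ P(x_k)-s_k)}{t_k}.
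$$
Then $t_k\to0$ and $t_k>r_k$, so $\|v_k\|<1/k$ by \eqref{key}. Along a subsequence, $t_k\downarrow0$ and the unit vectors $(u_k,\xi_k)$ and $\zeta_k$ converge to unit vectors $(u,\xi)$ and $\zeta$. The base points in \eqref{normals} are
$$
s_k=P(\bar x)+t_k(\xi_k-v_k),\qquad (x_k,P(x_k))=(\bar x,P(\bar x))+t_k(u_k,\xi_k).
$$
Therefore Definitions \ref{cones} and \ref{derivs} give $(u,\xi)\in\widetilde{\mathcal L}(\bar x)$ and \eqref{W1}. Condition \eqref{W2} holds by construction, and \eqref{W3} holds because $v_k/\|v_k\|=\zeta_k$. This contradicts WSCMS.
\end{proof}

\begin{remark}
In comparison with \cite{BCH}, inequality \eqref{key} takes the place of Ekeland's principle. Step 2 takes the place of the sum rule, the chain rule and the subdifferential of the distance function. In that step $P$ enters only through the set $\gph P$, so it need not be differentiable or Lipschitz. In comparison with \cite{BYZ}, normals to $\gph G$ never occur, so there is nothing to decouple. Moreover $(u_k,\xi_k)$ is always a unit vector, so neither unbounded difference quotients nor the case $\widetilde{\mathcal L}(\bar x)=\{(0,0)\}$ requires separate treatment.
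\end{remark}

Ignoring \eqref{W2} and \eqref{W3} only strengthens the hypothesis of Theorem \ref{main}. This gives FOSCMS for continuous maps.

\begin{cor}[see {\cite[Corollary 3.1]{BYZ}}]\label{FOSCMS}
Let $P$ and $\Lambda$ be as in Theorem \ref{main}. If \eqref{W1} implies $\zeta=0$ for every nonzero $(u,\xi)\in\widetilde{\mathcal L}(\bar x)$, then $G$ is metrically subregular at $(\bar x,0)$.
\end{cor}

The next example shows why Step 3 measures distance on the graph of $P$, whereas $\|x_k-\bar x\|$ suffices in the smooth case.

\begin{example}
Let $P(x)=(\sqrt{|x|},x^2)$ for $x\in\mathbb R$, $\Lambda=\mathbb R\times\{0\}$ and $\bar x=0$. Then $d(x,S)=|x|$ and $d(P(x),\Lambda)=x^2$, so metric subregularity fails. Since $DP(0)(u)=\emptyset$ for all $u\ne0$, only a direction of the form $(0,\xi)$ can detect the failure.
\end{example}

\section{Directional quasi-/pseudo-normality}

Fix an orthogonal basis $e_1,\dots,e_m$ of $\mathscr Y$ and write $[y]_i:=\langle y,e_i\rangle$.

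\begin{defn}[{\cite[Definition 4.1]{BYZ}}]
Consider a nonzero $(u,\xi)\in\widetilde{\mathcal L}(\bar x)$, a vector $\zeta\neq0$ satisfying \eqref{W1}, and sequences $t_k\downarrow0$, $(u_k,s_k,\zeta_k)\to(u,P(\bar x),\zeta)$ with $\zeta_k\in\widehat N_\Lambda(s_k)$.
\begin{itemize}
\item[(a)] Directional quasi-normality holds at $\bar x$ if no such data satisfy, for all $k$,
\begin{equation}\label{quasi}
[\zeta]_i\,[P(\bar x+t_ku_k)-s_k]_i>0\quad\mbox{whenever }[\zeta]_i\ne0.
\end{equation}
\item[(b)] Directional pseudo-normality holds at $\bar x$ if no such data satisfy, for all $k$,
\begin{equation}\label{pseudo}
\langle\zeta,P(\bar x+t_ku_k)-s_k\rangle>0.
\end{equation}
\end{itemize}
\end{defn}

The passage from WSCMS to these conditions is the sign argument of \cite[Proposition 4.1]{BYZ}, which we include for completeness.

\begin{cor}[{\cite[Corollary 4.1]{BYZ}}]\label{normality}
Let $P$ and $\Lambda$ be as in Theorem \ref{main}. Directional quasi-normality and directional pseudo-normality at $\bar x$ each imply WSCMS, and hence the metric subregularity of $G$ at $(\bar x,0)$.
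\end{cor}

\begin{proof}
Suppose that WSCMS fails, and take data satisfying \eqref{W1}--\eqref{W3}. Then $s_k\to P(\bar x)$, and $P(\bar x+t_ku_k)-s_k$ is a positive multiple of $w_k:=v_k/\|v_k\|$. By \eqref{W3} and $\zeta_k\to\zeta$, we have $\|w_k-\zeta\|^2=2-2\langle\zeta,w_k\rangle\to0$. Thus \eqref{quasi} and \eqref{pseudo} hold for all large $k$, and both normality conditions fail.
\end{proof}

Continuity of $P$ near $\bar x$ is the standing assumption of \cite{BYZ}, and the phrase ``continuous at $\bar x$'' in \cite[Corollary 4.1]{BYZ} has to be read in that sense. The following example shows that continuity at the single point $\bar x$ would not be enough.

\begin{example}
Let $\Lambda=\{0\}\subseteq\mathbb R$ and $\bar x=0\in\mathbb R^2$. Define $P(\alpha,\beta):=\beta$ for $\beta\ne0$ and $P(\alpha,0):=\alpha$. Then $P$ is continuous at $\bar x$ and $S=\{0\}$. Metric subregularity fails along the points $(t,t^2)$ as $t\downarrow0$.

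On the other hand, every nonzero element of $\widetilde{\mathcal L}(\bar x)$ has the form $(u,0)$ with $u\neq0$. Since $|P(\alpha,0)|=\|(\alpha,0)\|$, points of $\gph P$ that approach the origin in such a direction eventually have $\beta\ne0$. At those points the regular normal cone to $\gph P$ is $\mathbb R(0,1,-1)$. Hence \eqref{W1} forces $\zeta=0$, so FOSCMS, WSCMS and both normality conditions hold.
\end{example}

\end{document}
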